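\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}

\title{Semi-Supervised Learning from Exact Means:\\
The Cost of Detecting a Class in the Best Feature Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large a feature space must be for a class to be detected by a mean, when the unlabeled data are known and the features may be chosen freely. If the mean is taken over a random labeled sample of polynomial size, then learning a linearly separable class in $\mathbb{R}^d$ to error $\varepsilon$ can require a mean of $d\,\varepsilon^{-1+o(1)}$ bits. This is essentially the cost of storing a training set. With $r$ adaptively chosen means the cost is $d\,\varepsilon^{-1/r+o(1)}$ bits, and this is attained when examples of both labels are available. The lower bound is unconditional. It holds for exact means, to which statistical query lower bounds do not apply. If the mean is taken over the whole class, the situation is reversed: on $N$ elements, $O(d\log^3N)$ binary features detect every member of a family of VC dimension $d$. Moreover, a family can be detected from a short mean in polynomial time if and only if it is PAC learnable in polynomial time.
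\end{abstract}

\section{Introduction}

In one-class semi-supervised learning we are given a large pool of unlabeled elements and a few examples of one class, and we have to find the rest of that class. Bauman and Bauman \cite{BB} asked what information about the class is needed for this. They showed that a linearly separable class is the largest set with its mean, so that a linear program recovers the class from the mean alone. Since the true mean is rarely available, they replaced it by the mean of a labeled sample, computed in the original space, in the space of second moments, or in a kernel space.

A mean is an attractive summary. It can be updated and merged, and it can be computed by secure aggregation without collecting the examples \cite{Bonawitz}. Its dimension also appears not to grow with the required accuracy. This raises two questions. Can the unlabeled data always be used to build a small feature space in which the \emph{sample} mean detects a linearly separable class? And is linear separability really what makes the \emph{true} mean sufficient?

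Both answers are negative. The first is the harder one, because an exact mean holds much more than an approximate one. Its low-order digits can encode individual examples, so one cannot treat it as an expectation observed with noise. We show that the best use of these digits is, in the worst case, essentially to store a training set.

Our contributions are the following:
\begin{itemize}
\item We prove that there is a pool in $\mathbb{R}^d$ on which every method that sees $r$ exact means of polynomially large samples needs $d\,\varepsilon^{-1/r+o(1)}$ bits per mean (Theorem~\ref{thm:lower}). The features may depend arbitrarily on the pool, and the running time is unrestricted. This is the main result.
\item We give an algorithm that matches this bound for one sample of positive examples, and for every fixed $r$ when both labels are sampled (Theorem~\ref{thm:upper}).
\item We construct $O(d\log^3N)$ random binary features, independent of the data, in which the true mean detects every class in a family of VC dimension $d$ (Theorem~\ref{thm:whole}).
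\item We prove that polynomial-time detection by a short true mean is equivalent to polynomial-time PAC learning (Theorem~\ref{thm:equiv}).
\end{itemize}

\section{Related work}

The earlier work falls into two groups. The first concerns recovering a halfspace from averages. Uniqueness on the Boolean cube is due to Chow \cite{Chow}, and De et al.\ \cite{DDFS} give a robust version. Daniely and Feldman \cite{DF} show that, when the distribution of unlabeled elements is known, one approximate mean suffices for classes with a large margin. Su et al.\ \cite{SXW} treat structured distributions. When the distribution is unknown, \cite{DF,DaF} prove exponential lower bounds for one round of statistical queries \cite{Kearns}. These lower bounds let an adversary perturb the mean, and they say nothing about exact means. For example, one exact mean of polynomial length can encode enough examples to learn parities, which polynomially many statistical queries cannot do.

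The second group concerns linear summaries of data. Compressive statistical learning \cite{GBKT} learns from one sample mean of nonlinear features. Model-based compressive sensing \cite{BCDH} recovers structured vectors from linear measurements, but it uses projection onto the model, which is NP-hard for halfspaces. Trade-offs between memory and the number of passes are known for low-dimensional linear programming \cite{CC,AKZ}. Those lower bounds concern an adversarial and unknown set of constraints. Here the pool is known and the examples are independent. We know of no earlier lower bound for arbitrary exact means in this setting beyond counting the classes.

Our proofs borrow several ideas. That a small increase of entropy makes a sum almost invariant under shifts goes back to Kaimanovich and Vershik \cite{KV}. Our bound on a conditional score is in the style of \cite{BHO,RZ}. The hard classes combine moment matching and polynomial lifting \cite{DK}, integer inner products \cite{HHL}, and the masking of one problem by another \cite{KLNRS}. Theorem~\ref{thm:whole} combines double sampling \cite{BEHW} with the use of codes to remove interaction, as in file synchronization \cite{IMS}. One direction of Theorem~\ref{thm:equiv} is Vadhan's argument that refutation implies learning \cite{Vadhan}. Theorem~\ref{thm:upper} iterates the smallest-consistent-set rule of Liu et al.\ \cite{LLYL}. The main new step is the passage from a spectral estimate to a bound on exact sums (Lemmas~\ref{lem:sum} and~\ref{lem:main}).

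\section{Algorithms and Lower Bound}

A \emph{pool} is a list $X$ of $N\ge2$ elements, with repetitions allowed. We identify an element with its position in $[N]=\{1,\dots,N\}$, and $P$ denotes the uniform distribution on $X$. A class $A\subseteq X$ has the labeling $f$ that equals $+1$ on $A$ and $-1$ elsewhere. For a pool in $\mathbb{R}^d$, the class is \emph{linearly separable} if some affine function is positive on $A$ and negative on $X\setminus A$. The \emph{error} of a labeling $h$ is $P(h\neq f)$. The mean of a nonempty class under a feature map $\varphi$ is
\[
\mu_\varphi(A)=\frac1{|A|}\sum_{x\in A}\varphi(x).
\]
We write $H$ for entropy in nats and $\TV$ for the total variation distance between laws.

\subsection{Detecting a Learnable Class by its Mean}

\begin{definition}
Let $\cC$ and $\cH$ be families of subsets of $X$. A \emph{fitting procedure} takes a set $I\subseteq X$ and the set $A\cap I$ for some $A\in\cC$, and returns $G\in\cH$ with $G\cap I=A\cap I$.
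\end{definition}

\begin{theorem}\label{thm:whole}
Let $0<\delta<1$ and let $K\ge\log_2(2N|\cC||\cH|/\delta)$ be an integer. There is a random map $\varphi:X\to\{0,1\}^m$ with $m=O(K\log^2N)$, whose law depends only on $N$ and $K$, that has the following property with probability at least $1-\delta$. Every nonempty $A\in\cC$ can be computed from $\mu_\varphi(A)$ in time $\poly(N,K)$ with $\lceil\log_2N\rceil$ calls to any fitting procedure.
\end{theorem}

\begin{proof}
Order $X$ at random, and let $I_j$ consist of the first $\min(2^j,N)$ elements, for $0\le j\le\lceil\log_2N\rceil$. Fix a prime $p\in(N,2N]$. The features of $i\in[N]$ are $K$ independent fair bits, together with the binary digits of
\[
\mathbf 1[i\in I_j]\cdot(i^e\bmod p),\qquad 0\le e<2K,\quad 0\le j\le\lceil\log_2N\rceil .
\]

We exclude two events. The first is that, for some nonempty $A\in\cC$, a prime divisor of $|A|$ divides the sums over $A$ of all $K$ random bits. Its probability is at most $|\cC|N2^{-K}$. The second is that, for some $A\in\cC$, $G\in\cH$ and $j\ge1$, the set $A\triangle G$ misses $I_{j-1}$ but has more than $K$ elements in $I_j$. Given $I_j$, the set $I_{j-1}$ is a uniformly random subset containing at least half of its elements. So the second event has probability at most $|\cC||\cH|\lceil\log_2N\rceil2^{-K}$. The two bounds add up to at most $\delta$.

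Outside the first event, $|A|$ is the least common denominator of the first $K$ coordinates of the mean. We therefore know the sum of every feature over $A$, and hence all the power sums $\sum_{i\in A\cap I_j}i^e$ modulo $p$. For $j=0$ these give $A\cap I_0$.

Suppose that $A\cap I_{j-1}$ is known, and fit $G$ to it. The vector $\mathbf 1_{A\cap I_j}-\mathbf 1_{G\cap I_j}$ has at most $K$ nonzero entries, and we know its first $2K$ power sums over $\mathbb{F}_p$. Reed--Solomon syndrome decoding recovers such a vector in polynomial time \cite{Massey}. This gives $A\cap I_j$, and the last step gives $A$.
\end{proof}

If $\cC=\cH$ has VC dimension $d\ge1$, then $|\cC|\le(N+1)^d$ by Sauer's lemma, and $m=O(d\log^3N)$ for constant $\delta$. For linearly separable classes the fitting procedure is linear programming.

\begin{definition}
For each $s$, let $\cC_s$ be a family of subsets of $\{0,1\}^s$, with $\log|\cC_s|\le\poly(s)$. The sequence $(\cC_s)$ is \emph{detectable by its mean} if there are two algorithms, with shared random bits and running time $\poly(s,N)$, as follows. The first maps any pool $X$ in $\{0,1\}^s$ to a table $\varphi:X\to\{0,1\}^m$ with $m\le\poly(s,\log N)$. For each nonempty $A\subseteq X$ cut out by a member of $\cC_s$, the second recovers $A$ from $X$ and $\mu_\varphi(A)$ with probability at least $2/3$.
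\end{definition}

Below, PAC learning is distribution-free, and a hypothesis may be any circuit.

\begin{theorem}\label{thm:equiv}
The sequence $(\cC_s)$ is detectable by its mean if and only if it is PAC learnable in polynomial time.
\end{theorem}

\begin{proof}
{\bf Sufficiency.}
At error $1/4$ and constant confidence, the learner outputs hypotheses of $\poly(s)$ bits. Given at most $N$ labeled elements, run AdaBoost on them with this learner, repeating each call until the weighted error is at most $1/4$. After $O(\log N)$ steps the vote fits all the labels \cite{FS}, and with a fixed step size it is an unweighted majority. This is a fitting procedure with $\log|\cH|\le\poly(s)\log N$. It runs in polynomial time except with probability $1/(10N)$. Apply Theorem~\ref{thm:whole} with $\delta=1/10$.

{\bf Necessity.}
Choose $N=\poly(s)$ so large that $(N+1)^{m+1}\le2^N/4$. Consider the following test on a labeled pool. It accepts if the positive set is empty, or if the second algorithm recovers that set from its mean within the time bound. Labels from $\cC_s$ are accepted with probability at least $2/3$. There are at most $N(N+1)^m$ possible means, so uniformly random labels are accepted with probability at most $1/4$.

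Draw the pool independently from the unknown distribution. Let $a_i$ be the acceptance probability when the first $i$ labels are correct and the others are random, so that $a_N-a_0\ge5/12$. To predict the label of a new element, put it at a uniformly random position $i$. Use correctly labeled examples before position $i$ and random labels from position $i$ on. Output the random label $y_i$ if the test accepts, and $-y_i$ otherwise. This prediction is correct with probability $\frac12+(a_N-a_0)/N$.

Sampling the examples and random choices polynomially many times, and validating on fresh examples, gives a hypothesis with advantage $\Omega(1/N)$. Polynomial-time learning with inverse-polynomial advantage under every distribution implies polynomial-time PAC learning \cite{Schapire}.
\end{proof}

\subsection{Detecting a Class by Sample Means}

{\bf Problem.}
The learner knows the pool but not the class, and works in $r$ rounds. In each round it chooses a sample size $l$ and a feature map
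\[
\varphi:X\times\{\pm1\}\to\{0,\dots,B-1\}^m,\qquad B\ge2 .
\]
These choices may depend on the pool, on private random bits and on earlier answers. The learner receives the exact value of
\[
Y=\sum_{i=1}^l\varphi(x_i,f(x_i)),
\]
or equivalently the mean $Y/l$, for fresh independent elements $x_1,\dots,x_l$. In the \emph{one-class} case they are uniform on $A$. In the \emph{two-class} case they are uniform on $X$. At the end the learner outputs a labeling of the pool.

\begin{definition}
The learner has \emph{size} $S$ if $m\log_2(Bl)\le S$ in every round. It \emph{$\varepsilon$-learns} a class if its error is at most $\varepsilon$ with probability at least $2/3$.
\end{definition}

Thus the size is the number of bits needed to write one mean exactly. With features stored at finite precision, the three methods of \cite{BB} are one-class learners with $r=1$. Some account of precision is unavoidable, since a single real feature can encode the whole sample.

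\begin{theorem}\label{thm:upper}
Fix $r$. For every pool in $\mathbb{R}^d$ and every $\varepsilon\in(0,1)$, there is an $r$-round two-class learner of size $O(d\,\varepsilon^{-1/r}\log^2(N/\varepsilon))$ that $\varepsilon$-learns every linearly separable class. It uses $O(d\log N/\varepsilon)$ examples per round. For $r=1$ the same holds in the one-class case, for nonempty classes.
\end{theorem}

\begin{proof}
Let $\cF$ be the set of linearly separable labelings, and let $\lambda=\ln(6r|\cF|)$. Then $\lambda=O(\min(d\log N,N))$. Put $\varepsilon_t=\varepsilon^{t/r}$ and $h_0\equiv-1$. Suppose that, before round $t$, the set $E=\{h_{t-1}\ne f\}$ has $P(E)\le\varepsilon_{t-1}$.

Take $l=\lceil2\lambda/\varepsilon_t\rceil$, $K=\lceil6rl\varepsilon_{t-1}\rceil$, and the least prime $p>\max(N,K)$. Use the features
\[
\varphi(i,y)=\mathbf 1[y\ne h_{t-1}(i)]\cdot(i^e\bmod p)_{e=0}^K .
\]
They have the stated size. By Markov's inequality, at most $K$ examples fall in $E$, except with probability $1/(6r)$. Newton's identities over $\mathbb{F}_p$ then recover these examples from $Y$.

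Choose $h_t\in\cF$ so that $G=\{h_t\neq h_{t-1}\}$ contains the recovered examples and is as small as possible. Since $f$ is a candidate, $P(G)\le P(E)$. A union bound over $\cF$ gives $P(E\setminus G)\le\varepsilon_t/2$, except with probability $|\cF|e^{-\lambda}=1/(6r)$. Hence
\[
P(h_t\ne f)=P(E\triangle G)\le2P(E\setminus G)\le\varepsilon_t .
\]
The total failure probability is at most $1/3$. In the first round $E=A$, so sampling from $A$ only increases the probability of hitting $E\setminus G$, and $K\ge l$.
\end{proof}

\subsection{Lower Bound for Linearly Separable Classes}

We now show that this algorithm cannot be essentially improved. The hard pool is divided into bands, and one unknown band contains a harder problem hidden under a mask. The total entropy of the mean is small, so a typical band adds almost no entropy to the sampling noise of the other bands. We prove that, for such a band, only correlations with fixed test functions can matter. The mask makes all these correlations small.

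\subsubsection{Exact Sums of Features}

Let $\Lambda$ be a finite set and let $\varphi:\Lambda\to\mathbb{Z}^{m+1}$ have first coordinate $1$. For a nonnegative measure $\nu$ on $\Lambda$, put
\[
\Pi(\nu)=\sum_{z\in\Lambda}n_z\varphi(z),
\]
where the $n_z$ are independent Poisson variables with means $\nu(z)$. The terms of every sum of random vectors below are independent. In particular, $\Pi(\nu)+\Pi(\nu')$ has the law of $\Pi(\nu+\nu')$.

\begin{lemma}\label{lem:sum}
Let $Z$ be a random vector in $\mathbb{Z}^{m+1}$ with finite entropy, and let $\Delta=H(Z+\Pi(\nu))-H(Z)$. Let $\kappa$ be uniform on a finite set, and let $\rho_\kappa,\rho'_\kappa$ be nonnegative measures with $\rho_\kappa-\rho'_\kappa=g_\kappa\nu$ and $|g_\kappa|\le2$. Suppose that
\[
\int\big(\E_\kappa\, s(\kappa)g_\kappa\big)^2d\nu\le V
\]
for every function $s$ with values in $[-1,1]$. Then
\[
\E_\kappa\,\TV\big(Z+\Pi(\rho_\kappa),\,Z+\Pi(\rho'_\kappa)\big)\le\sqrt{2\Delta}+\Delta+V/4 .
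\]
\end{lemma}

\begin{proof}
Let $U=Z+\Pi(\nu)$, and let $\mathbf n=(n_z)$ be the counts in $\Pi(\nu)$. Then $\Delta$ is the mutual information between $\mathbf n$ and $U$. It is also the average, over the values $\pi$ of $\Pi(\nu)$, of the Kullback--Leibler divergence of $Z+\pi$ from $U$. By Pinsker's inequality, some $\pi$ has $\TV(Z+\pi,U)\le\sqrt{\Delta/2}$. A common shift preserves total variation, so
\begin{equation}\label{eq:shift}
\TV\big(Z+\Pi(\rho_\kappa),Z+\Pi(\rho'_\kappa)\big)
\le\sqrt{2\Delta}+\TV\big(U+\Pi(\rho_\kappa),U+\Pi(\rho'_\kappa)\big).
\end{equation}

For a function $g$ on $\Lambda$ write $L(g)=\sum_zg(z)(n_z-\nu(z))$. Let $W_\alpha=\Pi(\alpha\rho_\kappa+(1-\alpha)\rho'_\kappa)$ for $0\le\alpha\le1$. For any $h:\mathbb{Z}^{m+1}\to[-\frac12,\frac12]$,
\begin{align*}
\frac{d}{d\alpha}\E\,h(U+W_\alpha)
&=\sum_zg_\kappa(z)\nu(z)\,\E\big[h(U+W_\alpha+\varphi(z))-h(U+W_\alpha)\big]\\
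&=\E\big[L(g_\kappa)\,h(U+W_\alpha)\big].
\end{align*}
The first equality differentiates the Poisson means of $W_\alpha$. The second applies the identity $\E[n_z\Phi(n_z)]=\nu(z)\,\E\,\Phi(n_z+1)$ to the counts in $U$. Since $W_\alpha$ is independent of $(\mathbf n,U)$, integration over $\alpha$ gives
\begin{equation}\label{eq:score}
\TV\big(U+\Pi(\rho_\kappa),U+\Pi(\rho'_\kappa)\big)\le\tfrac12\,\E\,\big|\E[L(g_\kappa)\mid U]\big| .
\end{equation}

Let $s_u(\kappa)$ be the sign of $\E[L(g_\kappa)\mid U=u]$, and put $F_u=\frac12\E_\kappa s_u(\kappa)g_\kappa$. The average over $\kappa$ of the right side of \eqref{eq:score} equals $\E\,L(F_U)$. For each fixed $u$ we have $|F_u|\le1$, and therefore
\[
\ln\E\,e^{L(F_u)}=\int(e^{F_u}-1-F_u)\,d\nu\le\int F_u^2\,d\nu\le V/4 .
\]
Apply the variational inequality $\E_{Q}\Phi\le\mathrm{KL}(Q\|Q')+\ln\E_{Q'}e^\Phi$, with $Q$ the joint law of $(\mathbf n,U)$ and $Q'$ the product of its marginals. It gives $\E\,L(F_U)\le\Delta+V/4$. Together with \eqref{eq:shift}, this proves the lemma.
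\end{proof}

The next lemma passes from Poisson sums to samples of a fixed size.

\begin{lemma}\label{lem:fixed}
Let $Q_0+Q_1$ and $Q_0+Q_1'$ be probability measures on $\Lambda$, where all three parts are nonnegative and $Q_1,Q_1'$ have mass $p\in(0,\frac12]$. Let $Y$ and $Y'$ be the sums of $\varphi$ over $l$ independent draws from these two measures. If $0\le\nu_0\le\frac l2Q_0$, then
\[
\TV(Y,Y')\le\TV\big(\Pi(\nu_0+lQ_1),\Pi(\nu_0+lQ_1')\big)+7\sqrt p .
\]
\end{lemma}

\begin{proof}
If $l\le5/\sqrt p$, then $\TV(Y,Y')\le lp\le5\sqrt p$. Assume that $l>5/\sqrt p$.

Given $\Pi(\nu_0+lQ_1)$, add $\Pi(\frac l2Q_0-\nu_0)$. The result is a sum over $K_1$ draws from $Q_1/p$ and $K_0$ draws from $Q_0/(1-p)$, where $K_1$ and $K_0$ are independent Poisson variables with means $lp$ and $l(1-p)/2$. Its first coordinate is $K_0+K_1$. If this is at most $l$, add the features of $l-K_0-K_1$ further draws from $Q_0/(1-p)$.

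The mean of $K_0+K_1$ is at most $3l/4$, so Chebyshev's inequality gives $\Pr(K_0+K_1>l)\le12/l$. Also, the binomial law with parameters $l,p$ is within distance $p$ of the Poisson law with mean $lp$ \cite{BH}. The output is therefore within distance $p+12/l$ of $Y$. The same randomized operation takes $\Pi(\nu_0+lQ_1')$ to within this distance of $Y'$. Finally, $2p+24/l\le7\sqrt p$.
\end{proof}

\subsubsection{The Pool and the Classes}

Fix positive integers $D,T,n,k$ and a power of two $M\ge2$. Put $L=2^k$ and $q=nM^2$, and assume that $L\le q$. Define the $q$-periodic Prouhet--Thue--Morse pattern $\xi:\mathbb{Z}\to\{-1,0,1\}$ by
\[
\sum_{z=0}^{q-1}\xi(z)\zeta^z=\prod_{i=0}^{k-1}\big(1-\zeta^{2^i}\big).
\]
In each period it has $L$ nonzero values, and they sum to zero. Below, $v,w$ are uniform on $\{0,\dots,M-1\}^n$, and $u,\theta$ are uniform on $\{0,\dots,q-1\}$.

\begin{lemma}\label{lem:mask}
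For every function $s(w,\theta)$ with values in $[-1,1]$,
\[
\E_{v,u}\Big(\E_{w,\theta}\,s(w,\theta)\,\xi(u-w\cdot v-\theta)\Big)^2\le
\tau:=\max\big\{e^{-n/7},\ (2\pi)^{2k}2^{k^2}M^{-4k}\big\}.
\]
\end{lemma}

\begin{proof}
Write $\mathbf e(\alpha)=\exp(2\pi\mathrm i\alpha)$, and let $\|\alpha\|$ be the distance from $\alpha$ to the nearest integer. For $\alpha\in\{0,\frac1q,\dots,\frac{q-1}q\}$, the Fourier coefficient of $\xi$ is
\[
\hat\xi(\alpha)=\frac1q\prod_{i<k}\big(1-\mathbf e(-2^i\alpha)\big).
\]
Let $K_\alpha$ be the $M\times M$ matrix with entries $\mathbf e(-\alpha v_1w_1)/M$. Both $|\hat\xi(\alpha)|$ and the operator norm $\|K_\alpha\|_{\rm op}$ are at most $1$. After Fourier transforms in $u$ and $\theta$, the operator in the statement acts at frequency $\alpha$ as $\hat\xi(\alpha)K_\alpha^{\otimes n}$. By Parseval's identity it suffices to show that $|\hat\xi(\alpha)|^2\|K_\alpha\|_{\rm op}^{2n}\le\tau$.

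If $\|\alpha\|<M^{-2}$, this follows from $|1-\mathbf e(-2^i\alpha)|\le2\pi2^i\|\alpha\|$.

Otherwise, repeated doubling gives $0\le i,i'<\log_2M$ with $\|2^{i+i'}\alpha\|\ge1/4$. Pair the rows of $K_\alpha$ that differ only in binary digit $i$, and the columns that differ only in digit $i'$. After multiplying its rows and columns by numbers of modulus one, every $2\times2$ block becomes
\[
\frac1M\begin{pmatrix}1&1\\1&\zeta\end{pmatrix},\qquad\zeta=\mathbf e(-2^{i+i'}\alpha).
\]
Its squared norm is $(2+|1+\zeta|)/M^2\le(2+\sqrt2)/M^2$. There are $M/2$ blocks in each direction, so $\|K_\alpha\|_{\rm op}^2\le(2+\sqrt2)/4<e^{-1/7}$.
\end{proof}

Let $\Omega=[T]\times\{0,\dots,M-1\}^n\times\{0,\dots,q-1\}$. We call $j$ the \emph{band} of $\omega=(j,v,u)\in\Omega$. A \emph{key} is a triple $(J,w,\theta)\in\Omega$, and its \emph{mask} is
\[
\psi(\omega)=\mathbf 1[j=J]\;\xi(u-w\cdot v-\theta).
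\]
Every mask has mean zero and is nonzero on a fraction $L/(Tq)$ of $\Omega$.

The pool consists of $D$ \emph{blocks}, each a copy of $\Omega^r$, and of $D|\Omega|^r$ dummy elements. A class is specified by its \emph{parameters}. These are a sign $\sigma_b$ for every block $b$, and a key $(J_{b,t},w_{b,t},\theta_{b,t})$ with mask $\psi_{b,t}$ for every block $b$ and every $t\in[r]$. Put $f_{b,r+1}=\sigma_b$ and
\[
f_{b,t}(\omega_t,\dots,\omega_r)=
\begin{cases}
\psi_{b,t}(\omega_t)\,f_{b,t+1}(\omega_{t+1},\dots,\omega_r),&\psi_{b,t}(\omega_t)\ne0,\\
+1,&\psi_{b,t}(\omega_t)=0\text{ and }j_t\le J_{b,t},\\
-1,&j_t>J_{b,t}.
\end{cases}
\]
The labeling $f$ equals $f_{b,1}$ on block $b$ and $+1$ on the dummy elements. Thus $P(A)\ge1/2$. Since the masks have mean zero and supports of equal size, $P(A)$ depends only on the numbers $J_{b,1}$.

Let $d_0$ be the number of monomials of degree at most $6Lr$ in the $r(n+2)$ coordinates of $\Omega^r$. Split $\mathbb{R}^{Dd_0}$ into $D$ groups of $d_0$ coordinates. Represent an element of block $b$ by the values of these monomials in group $b$ and by zeros elsewhere. Put the dummy elements at the origin. This pool does not depend on the parameters.

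\begin{lemma}\label{lem:sep}
For all parameters, the class is linearly separable.
\end{lemma}

\begin{proof}
Fix a block. We construct polynomials $F_t$, nonzero on the domain, whose signs are $f_{b,t}$. Start with $F_{r+1}=\sigma_b$.

The integer $z=u_t-w_{b,t}\cdot v_t-\theta_{b,t}$ lies in $(-2q,q)$. The set $E$ of integers in this interval at which $\xi\neq0$ has at most $3L$ elements. Let $\tilde\xi$ be a polynomial of degree less than $3L$ that agrees with $\xi$ on $E$. The domain is finite, so for small $\eta>0$ we may take
\[
F_t=(J_{b,t}-j_t)+\eta\prod_{e\in E}(z-e)^2+\eta^2\,\tilde\xi(z)\,F_{t+1}.
\]
The degree of $F_1$ is at most $6Lr$. The coefficients of these polynomials, over all blocks, define a linear function with the right sign on every block. Adding a small positive constant gives the right sign at the origin as well.
\end{proof}

For $1\le t\le r+1$, let $\chi_{b,t}=\prod_{i<t}\psi_{b,i}(\omega_i)$, and let $R_{b,t}$ be the part of block $b$ where $\chi_{b,t}\ne0$. Then
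\begin{equation}\label{eq:twist}
f=\chi_{b,t}\,f_{b,t}\quad\text{on }R_{b,t}.
\end{equation}
We call $R_{b,r+1}$ the \emph{core} of the block. Changing $\sigma_b$ flips all the labels in the core.

\subsubsection{Each Mean Removes at Most One Mask}

\begin{lemma}\label{lem:main}
Let $\gamma=1/(260r)$ and $T\ge2/\gamma^2$. Consider an $r$-round learner, one-class or two-class, whose size and sample sizes satisfy
\[
S\le\gamma^4DT/32,\qquad l\le\gamma/\tau .
\]
If $\varepsilon\le\frac1{20}\big(L/(Tq)\big)^r$, then it fails to $\varepsilon$-learn one of the classes above.
\end{lemma}

\begin{proof}
Choose all parameters independently and uniformly. It suffices to show that every deterministic learner succeeds with probability less than $2/3$.

{\bf Comparison experiments.}
Let $\cY=\{\pm1\}$ and $c=1$ in the two-class case. Let $\cY=\{+1\}$ and $c=1/P(A)$ in the one-class case. In both cases $1\le c\le2$. On $\Lambda=X\times\cY$ put $\bar P(x,y)=P(x)$. One example has the law
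\[
Q(x,y)=c\,\bar P(x,y)\,\frac{1+yf(x)}2 .
\]
Define $Q_{b,t}$ by the same formula, with $f$ replaced by $0$ on $R_{b,t+1}$. By \eqref{eq:twist} and the zero mean of $\psi_{b,t}$, the function $f$ sums to zero on $R_{b,t+1}$. Hence $Q$ and $Q_{b,t}$ give the same mass $p\le1/T$ to $R_{b,t+1}\times\cY$, and they agree elsewhere. The law $Q_{b,t}$ depends on block $b$ only through its first $t$ keys.

In \emph{experiment $b$}, the sample of each round $t$ is drawn from $Q_{b,t}$ instead of $Q$. In this experiment, the answers of the first $t-1$ rounds do not depend on the $t$-th key of block $b$, and no answer depends on $\sigma_b$.

Let $e_t(b)$ be the distance between the real experiment and experiment $b$, measured on the joint law of all parameters and the first $t$ answers. We have $e_0(b)=0$, and we will prove that
\begin{equation}\label{eq:step}
\frac1D\sum_be_t(b)\le\frac1D\sum_be_{t-1}(b)+13\gamma .
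\end{equation}

{\bf Entropy of the bands.}
Fix $t$. A \emph{state} consists of all parameters and the first $t-1$ answers. It determines the sample size $l$ and the map $\varphi$ of round $t$, to which we add a first coordinate equal to $1$. All quantities in this step are functions of the state.

Write $J_b=J_{b,t}$. Let $\nu^\pm_{b,j}$ be the restriction of $\frac l2\bar P$ to
\[
\{(x,y)\in\Lambda:\ x\in R_{b,t},\ j_t=j,\ y\,\chi_{b,t}(x)=\pm1\}.
\]
These sets are disjoint. By \eqref{eq:twist}, the measures $\nu^+_{b,j}$ with $j<J_b$ and $\nu^-_{b,j}$ with $j>J_b$ are supported on correctly labeled pairs. Put
\[
\lambda^+_{b,j}=\sum_{b'<b}\ \sum_{i<J_{b'}}\nu^+_{b',i}+\sum_{i<j}\nu^+_{b,i},
\qquad
\lambda^-_{b,j}=\sum_{b'<b}\ \sum_{i>J_{b'}}\nu^-_{b',i}+\sum_{i>j}\nu^-_{b,i},
\]
and define
\[
\Delta^\pm_{b,j}=H\big(\Pi(\lambda^\pm_{b,j}+\nu^\pm_{b,j})\big)-H\big(\Pi(\lambda^\pm_{b,j})\big)\ge0,
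\qquad
C_b=\sum_{j<J_b}\Delta^+_{b,j}+\sum_{j>J_b}\Delta^-_{b,j}.
\]

The sum $\sum_bC_b$ telescopes to the entropies of two Poisson sums, each of total intensity at most $l/2$. Each of their $m+1$ coordinates is a nonnegative integer with mean at most $Bl/2$. The entropy of such a variable is at most $1+\ln(1+Bl/2)\le2\log_2(Bl)$. Hence $\sum_bC_b\le8S$.

Call block $b$ \emph{light} if $C_b\le\gamma^3T/4$. In every state, at most a fraction $\gamma$ of the blocks are not light. Call block $b$ \emph{quiet} if $\Delta^+_{b,J_b}\le\gamma^2$ and $\Delta^-_{b,J_b}\le\gamma^2$.

In experiment $b$, condition on the whole state except the $t$-th key of block $b$. That key is still uniform, and all the numbers $\Delta^\pm_{b,j}$ are now fixed. At most $\gamma T/4+1$ values $J$ satisfy both $\Delta^+_{b,J}>\gamma^2$ and $\sum_{j<J}\Delta^+_{b,j}\le\gamma^3T/4$. The same count holds for $\Delta^-$, with the bands in reverse order. Therefore, in experiment $b$,
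\begin{equation}\label{eq:quiet}
\Pr(\text{block $b$ is light but not quiet})\le\gamma/2+2/T\le\gamma .
\end{equation}

{\bf A quiet block.}
Now fix the whole state except $\kappa=(w_{b,t},\theta_{b,t})$, and suppose that block $b$ is quiet. This property does not depend on $\kappa$. Let $\Gamma_b$ be the distance between the laws of the answer in round $t$ under $Q$ and under $Q_{b,t}$. Put
\[
\nu_0=\lambda^+_{b,J_b}+\lambda^-_{b,J_b},\qquad
\nu=\nu^+_{b,J_b}+\nu^-_{b,J_b},\qquad Z=\Pi(\nu_0).
\]
None of these depends on $\kappa$.

The quantity $\Delta=H(Z+\Pi(\nu))-H(Z)$ is the information that $Z+\Pi(\nu)$ carries about the counts in $\Pi(\nu)$. Revealing the plus and minus parts of this sum separately can only increase that information, and the two parts are independent. Hence
\[
\Delta\le\Delta^+_{b,J_b}+\Delta^-_{b,J_b}\le2\gamma^2 .
\]

Let $Q_1$ and $Q_1'$ be the restrictions of $Q$ and $Q_{b,t}$ to $R_{b,t+1}\times\cY$, and let $Q_0$ be their common remainder. Since $c\ge1$, we have $\nu_0\le\frac l2Q_0$. Moreover, $lQ_1-lQ_1'=g_\kappa\nu$, where on the support of $\nu$
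\[
g_\kappa(x,y)=c\,y\,\chi_{b,t}\,f_{b,t+1}\cdot\xi(u_t-w_{b,t}\cdot v_t-\theta_{b,t}).
\]
The factor before $\xi$ does not depend on $\kappa$ and has absolute value at most $2$. The measure $\nu$ has mass at most $l$, and $(v_t,u_t)$ is uniform under it. By Lemma~\ref{lem:mask}, the hypothesis of Lemma~\ref{lem:sum} holds with $V=4l\tau$. Lemmas~\ref{lem:sum} and~\ref{lem:fixed} now give
\begin{equation}\label{eq:round}
\E_\kappa\Gamma_b\le2\gamma+2\gamma^2+l\tau+7/\sqrt T\le11\gamma .
\end{equation}

{\bf One round.}
Let $\pi$ and $\pi_b$ be the laws of the state in the real experiment and in experiment $b$. Couple the states optimally. When they agree, couple the next answers optimally. This gives
\[
e_t(b)\le e_{t-1}(b)+\sum_{\text{states}}\min(\pi,\pi_b)\,\Gamma_b .
\]
On states where $b$ is not light, bound the minimum by $\pi$. These states contribute at most $\gamma$ on average over $b$. On the other states, bound the minimum by $\pi_b$. Those where $b$ is not quiet contribute at most $\gamma$, by \eqref{eq:quiet}. Under $\pi_b$ the pair $\kappa$ is uniform given the rest of the state, so those where $b$ is quiet contribute at most $11\gamma$, by \eqref{eq:round}. This proves \eqref{eq:step}.

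{\bf The error.}
By \eqref{eq:step}, the average of $e_r(b)$ over $b$ is at most $13r\gamma=1/20$. In experiment $b$ the output and the keys are jointly independent of $\sigma_b$, so in expectation half of the core of block $b$ is mislabeled. Let $W$ be the mislabeled fraction of all the cores in the real experiment. The cores have equal sizes, so $\E W\ge0.45$.

The cores have total probability $\frac12(L/(Tq))^r\ge10\varepsilon$. Thus error at most $\varepsilon$ implies $W\le0.1$. If this happened with probability at least $2/3$, we would have $\E W\le\frac23\cdot0.1+\frac13=0.4$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:lower}
For every integer $r\ge1$ and all $a,\delta>0$ there are $C,\varepsilon_0>0$ with the following property. For every $0<\varepsilon<\varepsilon_0$ and every $d\ge\ln^C(1/\varepsilon)$, there is a pool in $\mathbb{R}^d$ with $\ln N\le\ln d+C\ln^2(1/\varepsilon)$ on which the following holds. If an $r$-round learner, one-class or two-class, uses at most $\varepsilon^{-a}$ examples per round and $\varepsilon$-learns every linearly separable class with $P(A)\ge1/2$, then its size satisfies
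\[
S>d\,\varepsilon^{-1/r+\delta}.
\]
\end{theorem}

\begin{proof}
We may assume that $\delta<1/r$. Let $M$ be the power of two in $[\varepsilon^{-\delta/4},2\varepsilon^{-\delta/4})$, and take
\[
k=\Big\lceil\frac{a+2}\delta\Big\rceil,\qquad
n=\Big\lceil7(a+1)\ln\frac1\varepsilon\Big\rceil,\qquad
T=\Big\lfloor\frac{(20\varepsilon)^{-1/r}}q\Big\rfloor,\qquad
D=\Big\lfloor\frac d{d_0}\Big\rfloor .
\]
All the following estimates hold for small $\varepsilon$ and a suitable constant $C$.

Since $k$ is constant, $L\le q$ and $d_0\le(r(n+2)+1)^{6Lr}\le\ln^C(1/\varepsilon)$. Thus $D\ge d/(2d_0)$, and the pool fits in $\mathbb{R}^d$. Its size $N=2D(TM^nq)^r$ obeys the stated bound. The classes are linearly separable by Lemma~\ref{lem:sep}.

Next, $\tau\le\varepsilon^{a+1}$, so $l\tau\le\gamma$. Also $q\le4n\varepsilon^{-\delta/2}$, so $T\ge2/\gamma^2$. The choice of $T$ gives $(L/(Tq))^r\ge20\varepsilon$. By Lemma~\ref{lem:main},
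\[
S>\frac{\gamma^4DT}{32}=\Omega\Big(\frac{d\,\varepsilon^{-1/r+\delta/2}}{d_0\,n}\Big).
\]
Since $d_0n$ is polylogarithmic in $1/\varepsilon$, the right side exceeds $d\,\varepsilon^{-1/r+\delta}$.
\end{proof}

When $d$ is at most polynomial in $1/\varepsilon$ and $a$ is large enough, Theorem~\ref{thm:upper} applies within the same sample budget. On these pools it gives size $d\,\varepsilon^{-1/r}\poly(\log(1/\varepsilon))$. The exponent $1/r$ is therefore optimal for $r=1$ in both cases, and for every $r$ in the two-class case.

\section{Relation to Experiments}

We report no new experiments. Bauman and Bauman \cite{BB} ran two on the USPS digits. With the true mean they recovered the class up to one element, while with sample means the recall improved gradually over hundreds of examples. Theorems~\ref{thm:whole} and~\ref{thm:lower} show that these two settings can be exponentially far apart in their dependence on the accuracy. On the same pool, a true mean of $d\cdot\poly(\log(d/\varepsilon))$ bits gives exact recovery, whereas a sample mean needs nearly $d/\varepsilon$ bits.

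Two comparisons locate the cause. First, an unrestricted summary of one sample needs only $O(d\log N)$ bits, since it can name the labeling chosen in Theorem~\ref{thm:upper}. The cost therefore comes from requiring the summary to be a mean. Second, some bound on the sample size is necessary. With $O(N^2\log m)$ two-class examples, rounding the sample means recovers the exact sums used in Theorem~\ref{thm:whole}.

Theorem~\ref{thm:lower} is a worst-case statement and does not predict performance on USPS. It shows that assumptions such as a margin \cite{DF} or a well-behaved distribution \cite{DDFS,SXW} cannot be replaced by a better kernel, however that kernel is learned from the unlabeled data.

\section{Conclusion}

The true mean and the sample mean behave very differently. A short true mean detects, in polynomial time, exactly the families that are PAC learnable in polynomial time, and linear separability plays no special role. A sample mean can require nearly $d/\varepsilon$ bits even for linearly separable classes, with the pool known and the arithmetic exact. For $r$ means of samples with both labels, the optimal size is $d\,\varepsilon^{-1/r+o(1)}$.

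Two questions remain open. We do not know whether the exponent $1/r$ can be attained from positive examples alone when $r\ge2$. We also do not know whether the lower bound for $r\ge2$ persists when the same sample is reused in every round.

\end{document}
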